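# A Short Proof of the Misalignment Bound for Adaptive MmWave Beam Training

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tang, Wang, Wang and Song bounded the misalignment exponent of a beam training algorithm that discards one beam per phase. Their proof combines a union bound with a large deviation theorem for pairs of non-central chi-square variables. In this paper, we prove the same bound without either ingredient. By the triangle and Cauchy–Schwarz inequalities, misalignment forces a single noise energy to be large, and this energy is a central chi-square variable. The resulting bound holds at finite training budgets. As a supplement, we compute the exact exponent and determine when the bound is tight.

**Index Terms**—Millimeter wave communication, beam training, successive rejects, error exponent

## I. Introduction

A millimeter wave (mmWave) receiver needs a narrow, well-aligned beam to make up for path loss. It usually finds one by testing a codebook with a limited number of training symbols. Exhaustive search gives every beam the same share of these symbols. Tang et al. [1] instead adapted the successive rejects algorithm of Audibert, Bubeck and Munos [2], so that weak beams are dropped early. Their main result [1, Proposition 1] bounds the exponential rate of the misalignment probability.

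The existing proof has two layers. The first, taken from [2], generates observations even for discarded beams and applies a union bound over phases and competitors. The second is the decay rate of the probability that one non-central chi-square variable exceeds another. This rate is imported from Liu et al. [3, Lemma 1], who derive it by large deviation theory. Hur et al. [4] treat such pairwise probabilities through special functions and their asymptotics. For real Gaussian rewards the second layer is immediate, since a difference of sample means is Gaussian (see, e.g., [8]). That shortcut does not apply to a receiver that compares energies.

In this paper, both layers are replaced by one deterministic inequality and one explicit tail probability. The proof uses no pairwise probabilities, rate functions, union bound or unobserved samples.

The method is an instance of the classical minimum-distance (sphere) bound for Gaussian channels. In the bandit literature, the closest argument is that of Komiyama, Jang and Honda [7]. They show that an error of their tracking algorithm forces a large sum of squared batch deviations, and then apply large deviation estimates. The observation that a low-ranked competitor is always present comes from [2]. Our contribution is to combine these ideas for the energy detector, where they give the exact constant of [1] in a few lines.

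## II. System Description and Problem Formulation

We use the model of [1]. A base station has $L\ge2$ unit-norm receive beams $\mathbf f_1,\dots,\mathbf f_L\in\mathbb C^{1\times N_R}$, and the channel $\mathbf h\in\mathbb C^{N_R\times1}$ is fixed. In each of at most $N>L$ slots, the user sends a symbol $s$ with $|s|^2=P_T$. If beam $l$ is used in slot $t$, the base station receives
$$y_t=\mathbf f_l(\mathbf h s+\mathbf w_t),$$
where the noise vectors $\mathbf w_t$ are i.i.d. $\mathcal{CN}(0,\sigma^2\mathbf I)$. After normalization, the observation is
$$\frac{\sqrt2\,\bar s\,y_t}{\sigma\sqrt{P_T}}=\mu_l+z_t,\qquad \mu_l=\frac{\sqrt{2P_T}}{\sigma}\,\mathbf f_l\mathbf h. \tag{1}$$
The beam is chosen before $\mathbf w_t$ is drawn and has unit norm. Hence $z_t$ is $\mathcal{CN}(0,2)$ conditionally on the past, so the $z_t$ are i.i.d. $\mathcal{CN}(0,2)$ however the beams are chosen.

For a set $S$ of slots, write $z(S)=\sum_{t\in S}z_t$. If $S_l$ is the set of the first $n$ slots given to beam $l$, the matched-filter statistic of [1] is
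$$T_l(n)=\frac1n\,\bigl|n\mu_l+z(S_l)\bigr|^2. \tag{2}$$

Let $a_l=|\mu_l|$, which is $\sqrt{\xi_l}$ in the notation of [1]. As there, the best beam is unique. For the analysis, we label the beams so that $a_1>a_2\ge\dots\ge a_L$. The misalignment probability $p_{\rm miss}(N)$ is the probability that training selects a beam other than beam 1.

## III. The Adaptive Algorithm and Its Performance Analysis

In this section, we recall the algorithm and prove the bound of [1]. We then add a supplement on the exact exponent, which that proof does not use.

### A. The algorithm and the misalignment bound

Define
$$\Delta_l=a_1-a_l,\qquad H=\max_{2\le l\le L}l\,\Delta_l^{-2},\qquad \overline{\log}(L)=\frac12+\sum_{i=2}^L\frac1i .$$
The maximum in [1] also includes $l=1$, with the convention $\Delta_1=\Delta_2$, which does not change $H$. We number each phase by the number $m$ of beams that take part in it.

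> **Algorithm 1** (from [1]). Let $n_{L+1}=0$ and
> $$n_m=\left\lceil\frac{N-L}{m\,\overline{\log}(L)}\right\rceil,\qquad 2\le m\le L.$$
> Start with all $L$ beams. For $m=L,L-1,\dots,2$:
> 1. Give each of the $m$ surviving beams a block of $n_m-n_{m+1}$ consecutive slots.
> 2. Discard a surviving beam with the smallest $T_l(n_m)$, breaking ties at random.
>
> Output the remaining beam.

The algorithm uses $2n_2+n_3+\dots+n_L\le N$ slots. The following proposition is [1, Proposition 1], together with a finite-budget form of it.

**Proposition 1.** *For every $N>L$,*
$$p_{\rm miss}(N)\le(1+x)^{L^2}e^{-x},\qquad x=\frac{N-L}{4\,\overline{\log}(L)\,H}. \tag{3}$$
*In particular,*
$$\limsup_{N\to\infty}\frac1N\log p_{\rm miss}(N)\le-\frac1{4\,\overline{\log}(L)\,H}. \tag{4}$$

**Proof.** The algorithm has $M\le L^2$ nonempty blocks $B$. They are fixed, disjoint sets of slots, since the observations only decide which beam is used in each. Define the noise energy
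$$E=\sum_B\frac{|z(B)|^2}{|B|}.$$
Its $M$ terms are independent exponential variables with mean 2, so
$$\Pr\{E\ge2x\}=e^{-x}\sum_{i=0}^{M-1}\frac{x^i}{i!}\le(1+x)^{L^2}e^{-x}. \tag{5}$$

Suppose that beam 1 is discarded in phase $m$, and put $n=n_m$. One of the $m$ beams in this phase has index $l\ge m$, and by (2) it satisfies
$$|n\mu_1+z(S_1)|\le|n\mu_l+z(S_l)|.$$
The set $S_1\cup S_l$ is a union of blocks of total length $2n$. The triangle inequality and then the Cauchy–Schwarz inequality give
$$n\Delta_m\le n(a_1-a_l)\le\sum_{B\subseteq S_1\cup S_l}|z(B)|\le\sqrt{2nE}. \tag{6}$$
Therefore misalignment implies $E\ge n_m\Delta_m^2/2\ge2x$, and (5) gives (3). Since $L$ and $H$ do not depend on $N$, (4) follows. ∎

*Remark.* If a smaller prefactor is wanted, (6) can be combined with the union bound of [2]. Generate the observations of every beam in advance. For each pair $2\le m\le l\le L$, regard the first $n_m$ observations of beams 1 and $l$ as two blocks. By (6), the event $T_1(n_m)\le T_l(n_m)$ forces their energy to be at least $2x$, which has probability $(1+x)e^{-x}$. Hence $p_{\rm miss}(N)\le\binom L2(1+x)e^{-x}$.

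### B. Supplement: the exact exponent

In [1], the bound (4) is written with $\lim$, although the proof there controls only the upper limit. It is also suggested there, from simulations, that the bound may be tight. We settle both points.

Exact exponents of successive rejects are known for Bernoulli rewards [5], [6] and for real Gaussian rewards [7]. The formula below is their counterpart for the energy detector, and its lower bound uses the standard change of measure. With $(u)_+=\max\{u,0\}$, let
$$\Gamma_m=\min_{u\in\mathbb R}\Bigl[(a_1-u)^2+\sum_{l=2}^m(u-a_l)_+^2\Bigr],\qquad R=\min_{2\le m\le L}\frac{\Gamma_m}{2m\,\overline{\log}(L)}. \tag{7}$$

**Proposition 2.** *The limit of $\frac1N\log p_{\rm miss}(N)$ exists and equals $-R$. Equality holds in (4) if and only if $H=2\Delta_2^{-2}$.*

**Proof.** In phase $m$, put $r_l=\sqrt{T_l(n_m)/n_m}$ for each surviving beam. By (2), $|r_l-a_l|\le|z(S_l)|/n_m$. Applying Cauchy–Schwarz to the blocks of each $S_l$ gives
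$$n_m\sum_{l\text{ surviving}}(r_l-a_l)^2\le\sum_{l\text{ surviving}}\frac{|z(S_l)|^2}{n_m}\le E. \tag{8}$$

*Upper bound.* If beam 1 is discarded in phase $m$, each of its $m-1$ competitors has $r_l\ge r_1$, and hence $|r_l-a_l|\ge(r_1-a_l)_+$. The last quantity is nondecreasing in $l$, so (8) gives $E\ge n_m\Gamma_m\ge2(N-L)R$. By (5), with $(N-L)R$ in place of $x$, the upper limit is at most $-R$.

*Lower bound.* Choose $m$ and $u$ attaining the minima in (7). The bracket in (7) has negative derivative on $(-\infty,a_m]$, so $u>a_m$. Fix $0<\varepsilon<u-a_m$. Choose $\nu_l\in\mathbb C$ with the same argument as $\mu_l$ (any argument if $\mu_l=0$) and with
$$|\nu_1|=u-\varepsilon,\qquad |\nu_l|=\max\{u,a_l\}\ \ (2\le l\le m),\qquad |\nu_l|=a_l\ \ (l>m).$$
Put $d_l=\nu_l-\mu_l$. Let $P$ and $Q$ be the laws of the run up to the end of phase $m$ under the means $\mu_l$ and $\nu_l$, respectively. In this part of the proof, $z_t$ is the noise relative to the means $\nu_l$, and $E$ is its energy over these phases.

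By Markov's inequality, the event $G=\{E\le4L^2\}$ has $Q(G)\ge1/2$. On $G$, inequality (8) for the means $\nu_l$ gives $r_l=|\nu_l|+O(N^{-1/2})$ in each of these phases. So for large $N$, the beams $l>m$ are discarded first, and beam 1 is discarded in phase $m$. Since $d_l=0$ for $l>m$, on $G$ we also have
$$\log\frac{dQ}{dP}=\sum_{l=1}^m\Bigl[\frac{n_m|d_l|^2}2+\operatorname{Re}\bigl(\bar d_l\,z(S_l)\bigr)\Bigr]=\frac{n_m}2\sum_{l=1}^m|d_l|^2+O(\sqrt N),$$
where the error term is uniform on $G$ by (8). Consequently,
$$p_{\rm miss}(N)\ge P(G)\ge\frac12\exp\Bigl(-\frac{n_m}2\sum_{l=1}^m|d_l|^2-O(\sqrt N)\Bigr).$$
As $\varepsilon\to0$, we have $\sum_l|d_l|^2\to\Gamma_m$. Thus the lower limit is at least $-R$.

*Tightness.* We have $(a_1-u)^2+(u-a_m)_+^2\ge\Delta_m^2/2$, with equality only at $u=(a_1+a_m)/2$. Hence $\Gamma_m\ge\Delta_m^2/2$, and $\Gamma_2=\Delta_2^2/2$. It follows that (4) is an equality exactly when some $m$ satisfies both $\Gamma_m=\Delta_m^2/2$ and $m\Delta_m^{-2}=H$.

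For $m\ge3$, the first condition requires $a_{m-1}\ge(a_1+a_m)/2$, that is, $\Delta_{m-1}\le\Delta_m/2$. Then $(m-1)\Delta_{m-1}^{-2}>m\Delta_m^{-2}$, so the second condition fails. Only $m=2$ remains. ∎

## IV. Numerical Example

We evaluate the formulas in the setting simulated in [1]: a DFT codebook with $L=N_R=64$, a single path of unit gain arriving at angle $0.47$, and $P_T/\sigma^2=-2$ dB. The three largest values of $|\mathbf f_l\mathbf h|$ are approximately $5.171$, $5.015$ and $1.707$. Thus $\Delta_3>22\Delta_2$, which gives $H=2\Delta_2^{-2}$.

By Proposition 2, the bound (4) is exact in this setting. With $\Delta_2^2\approx0.03055$ and $\overline{\log}(64)\approx4.244$, the exponent is
$$R=\frac{\Delta_2^2}{8\,\overline{\log}(64)}\approx9.0\times10^{-4}.$$
For comparison, the exponent of exhaustive search [3] is $\Delta_2^2/(4L)\approx1.2\times10^{-4}$. Both values agree with those reported in [1].

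## V. Conclusions

Adaptive beam training can discard the best beam only if the noise energy of its blocks exceeds an explicit threshold. One chi-square tail then gives the misalignment bound of [1], with the same constant and at every budget $N>L$. The same energy leads to the exact exponent. The bound of [1] is tight precisely when the second-best beam attains the maximum defining $H$.
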